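\documentclass[a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\model}{\mathcal{M}}
\newcommand{\real}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}

\title{Normalized Maximum Likelihood with Luckiness for Multivariate
Normal Distributions:\\ A Proof by One Linear Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The normalized maximum likelihood with luckiness (LNML) provides a minimax code
for models whose maximized likelihood is not integrable.
Miyaguchi (2017) obtained its closed form for multivariate normal distributions
with unknown mean and covariance by integrating out the observations one at a time.
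We give a direct proof of the full result.
One linear substitution in Cholesky coordinates splits the weighted likelihood
into functions of a single variable.
Its maximum and its integral over the parameters can then both be read off,
and their ratio does not depend on the data.
Exchanging two integrals gives the normalizing constant.
\end{abstract}

\section{Introduction}

Under the minimum description length principle, the preferred code for a statistical
model is the normalized maximum likelihood (NML) \cite{shtarkov,grunwald}.
The normal distributions have no NML, because the normalizing integral diverges.
Weighting the parameters by a luckiness function repairs this, and
Miyaguchi \cite{miyaguchi} computed the resulting distribution, the LNML,
in every dimension.
That computation is a recursion on the sample size, built on the
multivariate $t$-distribution.
Here we prove the same theorems without a recursion.
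We use the Cholesky factorization, one linear substitution, Tonelli's theorem,
and the Gaussian and gamma integrals in one variable.

Sections~2 and~3 recall NML and LNML, together with the earlier work on which we draw.
Section~4 contains the theorems and the whole proof.
Section~5 compares the proof with the other available routes.

\section{Normalized Maximum Likelihood (NML)}

Let $f(x^n;\theta)$ be the density of $n$ independent observations
$x^n=(x_1,\dots,x_n)$ under the parameter $\theta$.
The NML is the probability density proportional to $\max_\theta f(x^n;\theta)$,
and the integral of this maximum over $x^n$ is called the \emph{capacity}.
When the capacity is finite, the NML minimizes the worst-case regret
$\sup_{\theta,x^n}\log\{f(x^n;\theta)/q(x^n)\}$ among densities $q$ \cite{shtarkov}.

The main computational task is to evaluate the capacity.
Rissanen \cite{rissanen} gave its asymptotic expansion.
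Exact methods use the distribution of the estimator \cite{hirai,foundation}
or Fourier analysis \cite{fourier}.
For normal distributions, a finite answer requires a restriction or a weight.

\section{NML with Luckiness (LNML)}

A \emph{luckiness} is a positive function $\pi(\theta)$ of the parameter.
As in \cite{miyaguchi}, we let $\model^n$ denote the family of weighted densities
$f(\,\cdot\,;\theta)\pi(\theta)$.
Its LNML (LNML2 in \cite{grunwald}) and its capacity are
\begin{align*}
  \bar p_n(x^n)=\frac{\max_\theta f(x^n;\theta)\pi(\theta)}{C(\model^n)},
  \qquad
  C(\model^n)=\int\max_\theta f(x^n;\theta)\pi(\theta)\,dx^n .
\end{align*}
The maximizer is called the maximum a-posteriori (MAP) estimate.

Distributions of this kind are sometimes exactly Bayesian.
Gr\"unwald \cite{grunwald} describes this for Gaussian models of known variance,
and Barron, Roos and Watanabe \cite{barron} study mixture representations of NML.
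Closest to our argument is the work of Hedayati and Bartlett \cite{hedayati}
and Bartlett et al.\ \cite[Section~3.2]{horizon}.
The latter show, for one-parameter exponential families, that conditional NML agrees
with Bayesian prediction under Jeffreys' prior exactly when the integrated likelihood
is a data-independent multiple of the maximized likelihood.
We borrow the idea of this proportionality, though none of these results.
We verify it directly in our setting and use it to compute the capacity.

\section{LNML for Multivariate Normal Distributions}

Let $\mu\in\real^m$, and let $\Sigma$ be a positive definite $m\times m$ matrix,
written $\Sigma>0$, with determinant $|\Sigma|$.
The density and the luckiness are
\begin{align*}
  f(x^n;\mu,\Sigma)&=|2\pi\Sigma|^{-\frac n2}
  \exp\Bigl[-\frac12\sum_{i=1}^n(x_i-\mu)^\top\Sigma^{-1}(x_i-\mu)\Bigr],\\
  \pi(\mu,\Sigma)&=|2\pi\Sigma|^{-\frac\nu2}
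  \exp\Bigl[-\frac\nu2\tr\bigl\{\Sigma^{-1}
  \bigl(\Sigma_0+\rho^2(\mu-\mu_0)(\mu-\mu_0)^\top\bigr)\bigr\}\Bigr],
\end{align*}
where $\nu>m-1$ is real, $\rho^2>0$, $\mu_0\in\real^m$ and $\Sigma_0>0$.
Without arguments, $\pi$ is the circle constant.
Put $\nu_n=\nu+n$, $\kappa_n=\rho^2\nu+n$, $y_i=x_i-\mu_0$, $s=\sum_{i=1}^n y_i$, and
\begin{align*}
  \bar\mu_n=\mu_0+\frac{s}{\kappa_n},\qquad
  \bar\Sigma_n=\frac1{\nu_n}
  \Bigl(\nu\Sigma_0+\sum_{i=1}^n y_iy_i^\top-\frac{ss^\top}{\kappa_n}\Bigr).
\end{align*}
We allow $n=0$, in which case $f=1$ and $(\bar\mu_0,\bar\Sigma_0)=(\mu_0,\Sigma_0)$.
The symbol $\Gamma_m(a)$ stands for the product
$\pi^{m(m-1)/4}\prod_{j=1}^m\Gamma(a-\frac{j-1}2)$.
The first theorem concerns a centered, isotropic luckiness.

\begin{theorem}[Simple luckiness; {\cite[Theorem~1]{miyaguchi}}]
\label{thm:simple}
Let $\mu_0=0$ and $\Sigma_0=\sigma^2I_m$ with $\sigma>0$.
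For every $x^n$, the unique MAP estimate is $(\bar\mu_n,\bar\Sigma_n)$.
The capacity and the LNML are
\begin{align}
  C(\model^n)&=\frac1{\sigma^{m\nu}}
  \left(\frac{(n+\nu)^{n+\nu}\bigl(1+\frac n{\rho^2\nu}\bigr)}
  {(2e)^{n+\nu}(\pi\nu)^\nu}\right)^{\frac m2}
  \frac{\Gamma_m(\frac\nu2)}{\Gamma_m(\frac{n+\nu}2)},
  \label{eq:capacity}\\
  \bar p_n(x^n)&=
  \left(\frac{\nu^\nu}
  {\pi^n(n+\nu)^{n+\nu}\bigl(1+\frac n{\rho^2\nu}\bigr)}\right)^{\frac m2}
  \frac{\Gamma_m(\frac{n+\nu}2)}{\Gamma_m(\frac\nu2)}\,
  \frac{\sigma^{m\nu}}{|\bar\Sigma_n|^{\frac{n+\nu}2}}.
  \label{eq:lnml}
\end{align}
\end{theorem}

\begin{proof}
We keep $\mu_0$ and $\Sigma_0$ general until the last step.
Fix $x^n$, and regard $F_n=f(x^n;\mu,\Sigma)\pi(\mu,\Sigma)$ as a function of the
parameters. It equals $|2\pi\Sigma|^{-\nu_n/2}\exp[-\frac12\tr(\Sigma^{-1}Q)]$, where
\begin{align*}
  Q&=\nu\Sigma_0+\rho^2\nu(\mu-\mu_0)(\mu-\mu_0)^\top
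     +\sum_{i=1}^n(x_i-\mu)(x_i-\mu)^\top\\
   &=\nu_n\bar\Sigma_n+\kappa_n(\mu-\bar\mu_n)(\mu-\bar\mu_n)^\top .
\end{align*}
Indeed, with $v=\mu-\mu_0$, both lines expand to
$\nu\Sigma_0+\sum_i y_iy_i^\top-sv^\top-vs^\top+\kappa_nvv^\top$.
Taking $\mu=\bar\mu_n$ shows that $\bar\Sigma_n>0$.

\medskip\noindent\emph{The substitution.}
Let $\mathcal T$ be the group of upper triangular $m\times m$ matrices with positive
diagonal.
By the Cholesky factorization, the relations $\Sigma^{-1}=T^\top T$ and $b=T\mu$
identify the parameters with the pairs $(T,b)\in\mathcal T\times\real^m$.
Factoring $\bar\Sigma_n^{-1}$ likewise and inverting gives
$\bar\Sigma_n=RR^\top$ with $R\in\mathcal T$. Set
\begin{align}
  U=TR,\qquad z=b-T\bar\mu_n .
  \label{eq:sub}
\end{align}
This map is linear in $(T,b)$ and is a bijection of $\mathcal T\times\real^m$.
We have $\tr(\Sigma^{-1}Q)=\nu_n\sum_{i\le j}u_{ij}^2+\kappa_n\sum_jz_j^2$ and
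$|\Sigma|^{-1/2}=|\bar\Sigma_n|^{-1/2}\prod_ju_{jj}$, so the variables separate:
\begin{align}
  F_n=|2\pi\bar\Sigma_n|^{-\frac{\nu_n}2}\,
  \prod_{j}e^{-\kappa_nz_j^2/2}\,
  \prod_{i<j}e^{-\nu_nu_{ij}^2/2}\,
  \prod_{j}\bigl(u_{jj}\,e^{-u_{jj}^2/2}\bigr)^{\nu_n}.
  \label{eq:product}
\end{align}

\medskip\noindent\emph{The maximum.}
The factors of \eqref{eq:product} are largest exactly at $z_j=0$, $u_{ij}=0$ $(i<j)$
and $u_{jj}=1$.
The point $z=0$, $U=I_m$ is $(\mu,\Sigma)=(\bar\mu_n,\bar\Sigma_n)$.
It is therefore the unique MAP estimate, and
\begin{align}
  \max F_n=|2\pi e\bar\Sigma_n|^{-\frac{\nu_n}2}.
  \label{eq:max}
\end{align}

\medskip\noindent\emph{The integral.}
We have $u_{ij}=t_{ij}r_{jj}+\sum_{i\le l<j}t_{il}r_{lj}$.
Hence, if the entries of $T$ are listed row by row and followed by $b$,
the map \eqref{eq:sub} is triangular, with determinant
$\prod_{i\le j}r_{jj}=\prod_{i\le j}(u_{jj}/t_{jj})$.
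The following measure, whose definition does not involve the data,
thus has the same form in both coordinate systems:
\begin{align*}
  d\lambda:=db\prod_{i\le j}\frac{dt_{ij}}{t_{jj}}
  =dz\prod_{i\le j}\frac{du_{ij}}{u_{jj}}.
\end{align*}
Integrating \eqref{eq:product} factor by factor and comparing with \eqref{eq:max} gives
\begin{align}
  \int F_n\,d\lambda=w_n\max F_n,
  \label{eq:key}
\end{align}
with a constant that does not depend on $x^n$:
\begin{align*}
  w_n&=e^{\frac{m\nu_n}2}\Bigl(\frac{2\pi}{\kappa_n}\Bigr)^{\frac m2}
  \prod_{j=1}^m\left[\Bigl(\frac{2\pi}{\nu_n}\Bigr)^{\frac{j-1}2}
  \int_0^\infty u^{\nu_n-j}e^{-\nu_nu^2/2}\,du\right]\\
  &=\Bigl(\frac{\pi}{2\kappa_n}\Bigr)^{\frac m2}
  \Bigl(\frac{2e}{\nu_n}\Bigr)^{\frac{m\nu_n}2}\,
  \Gamma_m\Bigl(\frac{\nu_n}2\Bigr).
\end{align*}
Here we used $\int_0^\infty u^{c-1}e^{-au^2/2}\,du=\frac12(2/a)^{c/2}\Gamma(c/2)$
with $a=\nu_n$ and $c=\nu_n-j+1$, which is positive for all $n\ge0$ because $\nu>m-1$.

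\medskip\noindent\emph{The capacity.}
Integrate \eqref{eq:key} over $x^n$.
Since $f$ is a probability density, $\int F_n\,dx^n=F_0$.
Tonelli's theorem, followed by \eqref{eq:key} and \eqref{eq:max} for $n=0$, yields
\begin{align}
  w_n\,C(\model^n)=\int F_0\,d\lambda=w_0\,|2\pi e\Sigma_0|^{-\frac\nu2}.
  \label{eq:final}
\end{align}
Inserting $w_0$, $w_n$ and $|\Sigma_0|=\sigma^{2m}$ gives \eqref{eq:capacity},
and dividing \eqref{eq:max} by \eqref{eq:capacity} gives \eqref{eq:lnml}.
\end{proof}

An arbitrary location and scale require no further argument.

\begin{theorem}[General location and scale; {\cite[Theorem~2]{miyaguchi}}]
\label{thm:general}
Let $\mu_0\in\real^m$ and $\Sigma_0>0$ be arbitrary.
For every $x^n$, the unique MAP estimate is $(\bar\mu_n,\bar\Sigma_n)$.
The capacity and the LNML are given by \eqref{eq:capacity} and \eqref{eq:lnml}
with $\sigma^2=|\Sigma_0|^{1/m}$, that is, with $|\Sigma_0|^{\nu/2}$ in place of
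$\sigma^{m\nu}$.
\end{theorem}

\begin{proof}
The preceding proof used the special values of $\mu_0$ and $\Sigma_0$ only through
$|\Sigma_0|=\sigma^{2m}$.
\end{proof}

Miyaguchi also observes, from a factorization into $t$-densities,
that these LNMLs form an exchangeable process.
This can be seen directly from \eqref{eq:key}.

\begin{corollary}[Mixture decomposition]
Let $W$ be the probability measure proportional to $\pi(\mu,\Sigma)\,d\lambda$.
For every $n$, the LNML of Theorem~\ref{thm:general} satisfies
\begin{align*}
  \bar p_n(x^n)=\int f(x^n;\mu,\Sigma)\,dW .
\end{align*}
In particular, the $\bar p_n$ are the marginal densities of a single exchangeable
process.
\end{corollary}

\begin{proof}
Divide \eqref{eq:key} by the first equality in \eqref{eq:final}.
As $W$ does not depend on $n$, the process is obtained by drawing $(\mu,\Sigma)$
from $W$ and then sampling independently from that normal distribution.
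\end{proof}

\section{Discussion}

The proof in \cite{miyaguchi}, the only earlier proof of these theorems known to us,
takes the MAP estimate as given and integrates $|\bar\Sigma_n|^{-(n+\nu)/2}$ over the
data.
It needs a rank-one recursion for $\bar\Sigma_n$, the matrix determinant lemma,
the normalizing constant of the multivariate $t$-distribution,
and the telescoping of $n$ gamma ratios into a ratio of values of $\Gamma_m$.
A separate affine reduction then gives the second theorem.
None of these steps occurs above.
The product \eqref{eq:product}, which identifies the MAP estimate,
also gives the capacity, and the only integral over the data that we evaluate is
$\int f\,dx^n=1$.
The product also explains the form of the answer.
Each column of $U$ supplies one factor of $\Gamma_m$,
and $\nu>m-1$ is exactly the condition for the last column to be integrable when $n=0$.

After a separate maximization, one could instead recognize
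$|\bar\Sigma_n|^{-(n+\nu)/2}$ as the kernel of a matrix-variate $t$-density
\cite{dickey} or of the normal--inverse-Wishart marginal likelihood
\cite[Section~8.9]{lu}, and quote the normalizing constant.
That constant, however, is the very integral to be evaluated.
Its usual derivation rests on the Wishart integral over the cone of positive definite
matrices, which in turn uses the Jacobians of congruence on symmetric matrices and of
the nonlinear map $T\mapsto T^\top T$ \cite[Section~2.1]{muirhead}.
Our proof is related to this route, since $\lambda$ is a multiple of Jeffreys' prior
and $W$ is a normal--inverse-Wishart law, but it uses neither identification.
Any measure satisfying \eqref{eq:key} will serve, so we are free to define $\lambda$
in the coordinates where the substitution is linear.
This removes the integral over the cone, both of those Jacobians,
and the separate maximization.

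Triangular coordinates are themselves classical, both for maximizing the normal
likelihood \cite{anderson} and for evaluating the multivariate gamma integral
\cite{muirhead}.
The measure $\prod_{i\le j}(dt_{ij}/t_{jj})$ is the usual right Haar measure on
$\mathcal T$ \cite{eaton}.
Our contribution is to perform the maximization and the integration by the same
substitution, so that the capacity follows from comparing sample size $n$ with sample
size $0$.
This comparison applies to any model for which \eqref{eq:key} can be established,
although the classification in \cite{horizon} suggests that few exponential families
have this property.

\end{document}
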